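# Deadlock-Free Coordinated Navigation via Smooth Guiding Vector Fields Needs One, Two, or Unboundedly Many Virtual Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** One virtual coordinate removes the singular points of a guiding vector field (GVF) as long as collisions are ignored. This paper determines how many are needed when collisions must be avoided. The vehicles are velocity-controlled, their collision-free configurations form an arbitrary connected open set, and the prescribed motion stays in a compact part of it. The guidance law is locally Lipschitz and may use all measured positions and velocities. It is called deadlock-free if it stably restores the coordinated motion after tracking errors have dragged the fleet along any collision-free excursion.

We prove that the least positive number of virtual coordinates is 1, 2 or infinity. It is 1 exactly when the free space is aspherical and its fundamental group is orderable, and it is 2 for every other aspherical free space. In all remaining cases, the number needed for excursions of length $L$ grows linearly in $L$. In particular, one scalar suffices for any number of unmanned surface vehicles (USVs) in open water, or of point USVs among arbitrary obstacles. No finite number suffices for two unmanned aerial vehicles (UAVs) in open sky. The laws constructed are centralized, and we show that interaction of bounded range fails already for two USVs.

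**Index Terms.** Cross-domain coordination, guiding vector fields, virtual coordinates, collision avoidance, deadlock, topological obstructions.

## I. Introduction

Coordinated navigation asks a fleet to reach prescribed paths, travel along them and keep a formation. GVFs do this economically. Yao et al. [2] showed that treating the path parameter as a virtual coordinate eliminates the singular points of the field, and they later coordinated robots by exchanging this scalar [3]. Hu et al. [1] carried the method to cross-domain unmanned systems (CDUSs) of USVs and UAVs and tested it on a lake. Their analysis does not cover collisions. They use a safety filter in the experiments, and leave both a rigorous treatment of collision avoidance and obstacle-dense environments to future work.

Existing remedies for collisions each give something up. For instance, navigation functions converge from almost every configuration but not from all [4]. The composite GVF of [5] resolves its deadlocks by switching. A recent design blends the coordinating GVF with reactive fields and is validated by simulations and experiments [6]. Safety filters based on barrier functions can create deadlocks of their own [7].

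The cause is topological. Continuous static feedback can stabilize a point globally only on a contractible space [8]. Dynamic controllers have more freedom, because they can lift the motion to a covering space, as in the path-lifting mechanisms of [9]. The closest earlier work is by Belabbas and Ko [10]. They model a dynamic controller as a fibre bundle and obstruct global stabilization through the homology of the loop space. That argument goes back to Serre [11], and Gottlieb applied it to robot arms [12].

It remains to know for which fleets virtual coordinates can remove all deadlocks, and how many it takes. This paper answers both questions for velocity-controlled fleets with centralized, locally Lipschitz guidance. There are three contributions.

1. We find the exact number of virtual coordinates for every free space (Theorem 1). If any finite number suffices then two do, whatever the size of the fleet. We also characterize when one suffices.
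2. When no finite number suffices, we prove that recovery from excursions of length $L$ takes $\Theta(L)$ virtual coordinates. No intermediate growth occurs.
3. We apply the classification to CDUSs and show that surface and aerial fleets in open space lie at its opposite ends (Theorem 2). We also show that interaction of bounded range is insufficient (Proposition 1).

Several ingredients are borrowed. The one-dimensional encoding is Farrell's theorem on orderable groups [13]. The linear lower bound is modelled on Gromov's work on loop length [14], and its algebraic core is a variant of the depth theorem of [15]. The matching upper bound uses an elastic band in the sense of Quinlan and Khatib [16]. To our knowledge, the two-dimensional encoding in Lemma 5 is new.

Section II formulates the problem, Section III proves the classification, Section IV treats cross-domain fleets, and Section V concludes.

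*Notations:* $B(a,r)$ is an open Euclidean ball. For paths, $\alpha*\beta$ is concatenation and $\bar\alpha$ is reversal. A path-connected space is *aspherical* if $\pi_j=0$ for all $j\ge2$. For a manifold this means that its universal cover is contractible. A group is *orderable* if it has a total order invariant under right multiplication.

## II. Preliminaries

### A. Cross-Domain Unmanned Systems

Consider $n$ USVs with positions in a connected open set $\mathcal W\subset\mathbb R^2$ and $m$ UAVs with positions in a connected open set $\mathcal A\subset\mathbb R^3$. Points outside these sets are obstacles. Vehicles of the same kind must stay more than a distance $R\ge0$ apart, and the UAVs fly too high to hit the USVs.

Stack the positions into $q\in\mathbb R^d$, where $d=2n+3m$. The *free space* $\mathcal M$ is a connected component of the set of admissible $q$. As in the upper level of [1],

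$$\dot q=u+\varepsilon(t),\tag{1}$$

where $u$ is the guidance velocity and $\varepsilon$ is the tracking error of the lower level.

Until Section IV, $\mathcal M$ may be any connected open subset of $\mathbb R^d$. Let $p:\widetilde{\mathcal M}\to\mathcal M$ be its universal cover. The countable group $G=\pi_1(\mathcal M)$ acts on $\widetilde{\mathcal M}$ by deck transformations. We identify tangent vectors of $\widetilde{\mathcal M}$ with vectors of $\mathbb R^d$ through $p$.

### B. Multi-Vehicle Path Following

Vehicle $i$ has a parametrized path $f_i$ and an offset $\Delta_i$. Together they define the joint path $f(\omega)=(f_i(\omega+\Delta_i))_i$.

**Assumption 1.** The map $f:\mathbb R\to\mathcal M$ is smooth, and its image lies in a compact subset of $\mathcal M$.

Fix $\delta>0$ such that the closed $\delta$-neighbourhood of this compact set lies in $\mathcal M$. Put $q_0=f(0)$, fix a lift $\tilde f$ of $f$, and put $\tilde q_0=\tilde f(0)$. The objective is

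$$q(t)-f(\omega(t))\to0,\qquad \dot\omega(t)\to1.\tag{2}$$

With $\omega_i=\omega+\Delta_i$, this gives the three objectives of [1] (convergence, maneuvering and coordination), up to the direction of travel.

### C. Guidance Laws with Virtual Coordinates

**Definition 1.** A *guidance law with $k\ge1$ virtual coordinates* consists of an open set $\mathcal D\subset\mathcal M\times\mathbb R^k$, an initial state $(q_0,w_0)\in\mathcal D$, and equations

$$u=\chi(q,w),\qquad \dot w=a(q,w,\dot q),\qquad \omega=\omega(q,w).\tag{3}$$

Here $\chi$ is locally Lipschitz on $\mathcal D$, $a$ is locally Lipschitz on $\mathcal D\times\mathbb R^d$, and $\omega$ is $C^1$ on $\mathcal D$.

Thus $k$ counts all internal states of the whole fleet, including any clock.

**Definition 2.** A state in $\mathcal D$ is *recoverable* if it has a neighbourhood with the following property. With $\varepsilon=0$, every solution starting there exists in $\mathcal D$ for all $t\ge0$ and satisfies (2), and $q-f(\omega)\to0$ uniformly over the neighbourhood.

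The uniformity is the stability requirement. The recoverable states form an open set $\mathcal B$.

### D. Problem Formulation

An *excursion* is a $C^1$ curve $c:[0,T]\to\mathcal M$ with $c(0)=q_0$. The law *follows* $c$ if the solution of $\dot w=a(c,w,\dot c)$, $w(0)=w_0$, exists on $[0,T]$ with $(c,w)\in\mathcal D$. The transient error $\varepsilon=\dot c-\chi(c,w)$ then produces exactly this motion. Write $Z(c)=(c(T),w(T))$ for the final state.

To measure excursions, fix a complete Riemannian metric $\mathsf g$ on $\mathcal M$ with injectivity radius at least some $\varrho>0$. Such a metric exists on every manifold [17], and both properties survive changes on a compact set. We may therefore take $\mathsf g$ to be Euclidean on the $\delta$-neighbourhood of the path, and on any larger compact set of interest.

**Definition 3.** Let $0<L\le\infty$. A law is *deadlock-free up to $L$* if it follows every excursion $c$ of $\mathsf g$-length at most $L$ and $Z(c)$ is recoverable. For $L=\infty$ it is called *deadlock-free*.

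**Problem 1.** Find the least number $k^*(L)$ of virtual coordinates of a law that is deadlock-free up to $L$. Put $k^*(L)=\infty$ if there is no such law.

*Remark 1.* The number $k^*(\infty)$ does not depend on $\mathsf g$. Every configuration is the end of an excursion, so a deadlock-free law can be started anywhere with a suitable $w$. Definition 3 does not allow a law to become undefined along a collision-free motion.

## III. Main Technical Results

We first show what the virtual coordinates must remember. We then store this information in one or two scalars and design the guidance laws.

### A. Necessary Conditions

Let $\mathcal H_L$ be the set of excursions on $[0,1]$ of length at most $L$, with the $C^1$ topology. Let $\Lambda$ be the space of continuous loops in $\mathcal M$ at $q_0$.

**Lemma 1.** *Suppose a law is deadlock-free up to $L$. Then there is a continuous map $\rho$ assigning to each $(q,w)\in\mathcal B$ a path in $\mathcal M$ from $q_0$ to $q$, such that the maps $c\mapsto c$ and $c\mapsto\rho(Z(c))$ on $\mathcal H_L$ are homotopic with the endpoints of each path fixed. In particular, two excursions in $\mathcal H_L$ with the same final state are homotopic with fixed endpoints.*

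*Proof.* Cover $\mathcal B$ by open sets $U_\alpha$ with times $T_\alpha$ such that undisturbed solutions from $U_\alpha$ satisfy $\|q-f(\omega)\|<\delta$ for $t\ge T_\alpha$. Average the $T_\alpha$ with a partition of unity. This gives a continuous time $T(z)$ at which the solution from $z$ satisfies the same inequality.

Follow that solution until $T(z)$, go straight to $f(\omega(T(z)))$, and return along $f$ to $f(0)$. Let $\rho(z)$ be the reverse of this path. It lies in $\mathcal M$ and depends continuously on $z$. Let $c^0$ be the constant excursion. By prefixing one fixed loop to every $\rho(z)$, we may assume that $\rho(Z(c^0))$ is null-homotopic.

The map $Z:\mathcal H_L\to\mathcal B$ is continuous, by continuous dependence of solutions on their data. For $s\in[0,1]$ put $c^s(t)=c(st)$ and $c_s(t)=c(s+(1-s)t)$. Then $c^s\in\mathcal H_L$, and

$$(s,c)\mapsto\rho(Z(c^s))*c_s$$

is continuous and preserves endpoints. At $s=0$ it is $c$ preceded by a fixed null-homotopic loop. At $s=1$ it is $\rho(Z(c))$ followed by a constant path. ∎

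The next lemma shows that repeating a fixed family of loops creates homology of growing degree. It needs no compactness or finite-type hypothesis on $\widetilde{\mathcal M}$.

**Lemma 2.** *If $\mathcal M$ is not aspherical, there are a field $\mathbb F$, a finite complex $Y$ and a map $Y\to\Lambda$ with the following property. For every $j\ge1$, the concatenation map $Y^j\to\Lambda$ is nonzero on $\mathbb F$-homology in some degree at least $j$.*

*Proof.* The manifold $X=\widetilde{\mathcal M}$ is simply connected and not contractible. Hence its reduced homology is nonzero over some field $\mathbb F$ [18, Cor. 3A.7]. Let $\nu\in[2,d]$ be the top degree with $H_\nu(X;\mathbb F)\ne0$, and fix a nonzero class $z$ of that degree.

The null-homotopic loops form a component $\Lambda_0$ of $\Lambda$, which is the loop space of $X$. Its homology $A=H_*(\Lambda_0;\mathbb F)$ is a connected graded bialgebra. The product is induced by concatenation and the coproduct $\Delta$ by the diagonal. Write $|y|$ for the degree of $y$.

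For a map $Y\to\Lambda_0$ from a finite complex, let $A_Y$ be the subalgebra generated by the image of $H_*(Y;\mathbb F)$. It is a sub-bialgebra, and every finite subset of $A$ lies in some $A_Y$. If some $A_Y$ is infinite-dimensional, its finitely many generators of positive degree have nonzero products of every length $j$, which proves the lemma. So suppose that every $A_Y$ is finite-dimensional.

*Step 1: For each nonzero homogeneous $y\in A_Y$ there is a homogeneous $y'\in A_Y$ such that $yy'$ is nonzero and has the top degree of $A_Y$.*

Choose $y'$ of maximal degree with $b=yy'\neq0$. Then $bt=0$ for every homogeneous $t\in A_Y$ of positive degree. Write $\Delta t=1\otimes t+\sum t'\otimes t''$ with $|t''|<|t|$. Then

$$0=\Delta b\,\Delta t=\Delta b\,(1\otimes t)+\sum\pm\,\Delta b\,(1\otimes t'')(t'\otimes1).$$

By induction on $|t|$, the element $\Delta b\,(1\otimes t)$ has only components whose second factor has degree at most $|b|$. One of its components is $b\otimes t$. Hence $|t|\le|b|$ whenever $t\ne0$.

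*Step 2: Contradiction.*

The Serre spectral sequence of the path fibration of $X$ has $E^2=H_*(X)\otimes A$. It is a spectral sequence of right $A$-modules [19], and $E^\infty_{\nu,*}=0$. No differential enters column $\nu$, so $E^r_{\nu,*}\subset E^2_{\nu,*}$.

We claim that for every $r\ge2$ there is a nonzero homogeneous $y$ with $z\otimes y\in E^r$. For $r=2$ take $y=1$. Given $y$ for some $r$, represent $d^r(z\otimes y)$ by a finite sum $\sum z_i\otimes y_i$ with $|y_i|=|y|+r-1$. Choose $A_Y$ containing $y$ and all $y_i$, and take $y'$ from Step 1. Each $y_iy'$ exceeds the top degree of $A_Y$ and vanishes. Thus $d^r(z\otimes yy')=0$ with $yy'\neq0$, which proves the claim for $r+1$.

For $r>\nu$ the claim contradicts $E^r_{\nu,*}=E^\infty_{\nu,*}=0$. ∎

**Lemma 3.**

1. *If $\mathcal M$ is not aspherical, there is $L_0>0$ such that $k^*(L)>L/L_0$ for all finite $L$.*
2. *If $\mathcal M$ is aspherical and $k^*(\infty)=1$, then $G$ is orderable.*

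*Proof.* 1) Take $Y$ from Lemma 2. Its loops lie in a compact subset of the open set $\mathcal M$. By reparametrizing and mollifying, we may assume that they are smooth, constant near their ends, and continuous over $Y$ in the $C^1$ topology. Let $L_0$ bound their lengths.

Suppose a law with $k$ coordinates is deadlock-free up to $L$, and put $j=\lfloor L/L_0\rfloor$. If $j=0$ there is nothing to prove. Otherwise the concatenations of $j$ loops belong to $\mathcal H_L$. By Lemma 1, the map $Y^j\to\Lambda$ factors up to homotopy through

$$\{w:(q_0,w)\in\mathcal B\}.$$

This is an open subset of $\mathbb R^k$, so it has no homology in degrees $\ge k$. Lemma 2 gives $k\ge j+1>L/L_0$.

2) A smooth contraction of $\widetilde{\mathcal M}$ gives excursions $c_x\in\mathcal H_\infty$, continuous in $x\in\widetilde{\mathcal M}$, whose lifts run from $\tilde q_0$ to $x$. Let $\eta(x)\in\mathbb R$ be the $w$-component of $Z(c_x)$.

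For $g\ne g'$, the excursions $c_{gx}$ and $c_{g'x}$ have the same endpoints and are not homotopic. By Lemma 1, $\eta(gx)\ne\eta(g'x)$. The sign of the difference is therefore independent of $x$. Declare $g<g'$ when $\eta(gx)<\eta(g'x)$. This is a total order, and replacing $x$ by $hx$ shows that it is right-invariant. ∎

*Remark 2.* The dependence of $a$ on $\dot q$ matters. Suppose that $a$ ignores $\dot q$, as it does in [1], that $\mathcal D=\mathcal M\times\mathbb R^k$, and that $(q_0,w_0)$ is recoverable. Run a compact family of loops over a very short time. Their final states lie in one small ball of recoverable states. If the law is deadlock-free, Lemma 1, which holds for any fixed duration, makes the family null-homotopic. This forces $\mathcal M$ to be contractible.

### B. Storing the Homotopy Class in One or Two Scalars

By Lemma 1, the law must know on which sheet of $\widetilde{\mathcal M}$ the fleet lies.

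**Definition 4.** A *sheet code of dimension $k$* is a pair of continuous maps $\eta:\widetilde{\mathcal M}\to\mathbb R^k$ and $r:\widetilde{\mathcal M}\to(0,\infty)$ such that, for each $q$, the balls $B(\eta(x),r(x))$ with $x\in p^{-1}(q)$ are pairwise disjoint.

**Lemma 4** (after Farrell [13])**.** *If $G$ is orderable, there is a sheet code of dimension 1.*

*Proof.* Choose summable weights $m_g>0$ and put $\tau_g=m_g+2\sum_{g'<g}m_{g'}$. Then $\tau_{g'}-\tau_g\ge m_g+m_{g'}$ whenever $g<g'$.

Take a locally finite partition of unity on $\mathcal M$ supported in balls, lift each function to one sheet, and add the lifts. This gives a continuous $\psi\ge0$ with $\sum_g\psi(g^{-1}x)=1$, the sum being locally finite. Set

$$\eta(x)=\sum_g\psi(g^{-1}x)\,\tau_g,\qquad r(x)=\sum_g\psi(g^{-1}x)\,m_g.$$

If $h>1$, then $hg>g$ for all $g$, and so

$$\eta(hx)-\eta(x)=\sum_g\psi(g^{-1}x)(\tau_{hg}-\tau_g)\ge r(hx)+r(x).$$

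Any two points of a fibre can be written as $x$ and $hx$ with $h>1$. ∎

In dimension 2 the balls can move around one another, and no order is needed.

**Lemma 5.** *If $\mathcal M$ is aspherical, there is a sheet code of dimension 2.*

*Proof.* Since $\mathcal M$ is aspherical and finite-dimensional, $G$ is torsion-free [18, Prop. 2.45]. We may assume that it is nontrivial, hence infinite. If $gS=S$ for a finite nonempty $S\subset G$, then $g$ has finite order. Therefore

$$G\text{ acts freely on its finite nonempty subsets.}\tag{4}$$

*Step 1: Spaces of discs.* For $S\subset G$, let $\mathcal Q_S\subset(\mathbb R^2\times(0,\infty))^S$ be the space of families of pairwise disjoint closed discs labelled by $S$, with the product topology. Put $\mathcal Q=\mathcal Q_G$. The group $G$ acts on $\mathcal Q$ by $(g\zeta)_h=\zeta_{g^{-1}h}$.

It suffices to find a continuous equivariant map $\Xi:\widetilde{\mathcal M}\to\mathcal Q$. Indeed, the discs $\Xi(h^{-1}x)_1=\Xi(x)_h$ are then pairwise disjoint, so the centre and radius of $\Xi(x)_1$ form a sheet code.

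For finite nonempty $S$ and $h\notin S$, the forgetful map $\mathcal Q_{S\cup\{h\}}\to\mathcal Q_S$ is a fibre bundle, as in [20]. Its fibre is the plane minus $|S|$ closed discs, times $(0,1)$. The last factor is the new radius divided by the distance from the new centre to the other discs. This fibre is connected and aspherical. By induction, $\mathcal Q_S$ is connected and aspherical for finite $S$, and the forgetful maps between the groups $P_S=\pi_1(\mathcal Q_S)$ are onto.

An enumeration of $G$ presents $\mathcal Q$ as the inverse limit of a tower of these bundles. Paths can be lifted up the tower with both ends prescribed, so $\mathcal Q$ is path-connected. By [18, Prop. 4.67], it is aspherical and

$$P:=\pi_1(\mathcal Q)=\varprojlim_{S\text{ finite}}P_S.\tag{5}$$

As base point $\zeta^0$, give the $i$-th disc centre $(i,0)$ and radius $1/3$.

*Step 2: A filtration of $P$.* Let $K_S$ be the kernel of $P\to P_S$, and put $N_j=\bigcap_{|S|\le j}K_S$. Then $N_1=P$ and $\bigcap_jN_j=\{1\}$. For $|S|=j\ge2$ put $K'_S=K_S\cap N_{j-1}$. We claim that

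$$N_{j-1}\to\prod_{|S|=j}N_{j-1}/K'_S\quad\text{is onto, with kernel }N_j.\tag{6}$$

The kernel is clear. For surjectivity, let $b_S\in P_S$ be given in the image of $N_{j-1}$, for each $S$ of size $j$. Each $b_S$ becomes trivial when any disc is forgotten.

Define $\hat b_S\in P$ by keeping the discs outside $S$ fixed, translating those in $S$ far upward, performing $b_S$ there, and translating them back. The class does not depend on the height once it is large, and its image in $P_S$ is $b_S$. If $S'\not\supset S$, its image in $P_{S'}$ is trivial, because the motion of the discs in $S\cap S'$ can be contracted high above the others.

Multiply the $\hat b_S$ in the order of any enumeration. Each $P_{S'}$ sees only finitely many nontrivial factors, so by (5) the product is an element of $P$. It lies in $N_{j-1}$ and has image $b_S$ in $P_S$ for each $S$ of size $j$. This proves (6).

*Step 3: A splitting.* Let $\Gamma$ be the group of pairs $(g,[\alpha])$, where $[\alpha]$ is a homotopy class of paths in $\mathcal Q$ from $\zeta^0$ to $g\zeta^0$, with product

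$$(g,[\alpha])(g',[\alpha'])=(gg',[\alpha*g\alpha']).$$

It maps onto $G$ with kernel $P$. Conjugation by $(g,[\alpha])$ sends a loop $\beta$ to $\alpha*g\beta*\bar\alpha$. It therefore sends $K_S$ to $K_{gS}$ and preserves each $N_j$.

We construct subgroups $\Gamma=\Gamma_1\supset\Gamma_2\supset\cdots$ that map onto $G$ and satisfy $\Gamma_j\cap P=N_j$. The inductive step is the usual argument for splitting a twisted wreath product.

Given $\Gamma_{j-1}$, choose a set $\mathcal R$ of representatives for the $G$-orbits of $j$-element subsets. By (4), each such subset equals $gS$ for a unique pair $(S,g)\in\mathcal R\times G$. Consider all families $y=(y_{S,g})$ in which $y_{S,g}$ is a coset $\gamma K'_S$ with $\gamma\in\Gamma_{j-1}$ lying over $g$. The group $\Gamma_{j-1}$ acts on these families: an element $\gamma'$ over $g'$ acts by $(\gamma'y)_{S,g'g}=\gamma'y_{S,g}$.

The subgroup $N_{j-1}$ acts transitively on the possible values of the entry $(S,g)$, with every stabilizer equal to $K'_{gS}$. By (6), it acts transitively on the families, with stabilizer $N_j$. Let $\Gamma_j$ be the stabilizer in $\Gamma_{j-1}$ of one family. Then $\Gamma_{j-1}=N_{j-1}\Gamma_j$ and $\Gamma_j\cap P=N_j$, as required.

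Now fix $g$ and choose $\gamma_j\in\Gamma_j$ over $g$. The image of $\gamma_1^{-1}\gamma_j$ in $P_S$ is constant for $j\ge|S|$. By (5), these images define $b\in P$ with $\gamma_1b\in\gamma_jN_j\subset\Gamma_j$ for all $j$. Hence $\bigcap_j\Gamma_j$ maps onto $G$, and its kernel is trivial. We obtain a homomorphism $G\to\Gamma$ that splits the projection.

*Step 4: The equivariant map.* The space $\mathcal E=(\widetilde{\mathcal M}\times\mathcal Q)/G$ is a fibre bundle over $\mathcal M$. It is aspherical, with fundamental group $\Gamma$. Since $\mathcal M$ is a CW complex, the splitting is induced by a map $\mathcal M\to\mathcal E$.

The composite $\mathcal M\to\mathcal E\to\mathcal M$ induces the identity on $G$. As $\mathcal M$ is aspherical, it is homotopic to the identity. Lifting this homotopy gives a section of $\mathcal E\to\mathcal M$, which is the same as an equivariant map $\Xi$. ∎

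### C. Design of the Guidance Laws

We use two published facts.

- **(F1)** If $X$ is a contractible smooth manifold without boundary, of dimension $d\ge3$, then $X\times\mathbb R$ is diffeomorphic to $\mathbb R^{d+1}$. For $d\ge4$ see [21]. For $d=3$ this is [22], together with the Poincaré conjecture and the uniqueness of smoothings of piecewise-linear 4-manifolds.
- **(F2)** In Euclidean space of dimension at least 4, every smooth properly embedded ray is carried to a straight ray by a diffeomorphism [23].

**Lemma 6.** *Suppose $\mathcal M$ is aspherical and has a sheet code of dimension $k$. Then there is a smooth deadlock-free law with $k$ virtual coordinates.*

*If $\widetilde{\mathcal M}$ is diffeomorphic to $\mathbb R^d$, the law can be chosen with a further property. From every state in $\mathcal D$ and for every bounded piecewise continuous $\varepsilon$, the solution exists without collision for all $t\ge0$, and (2) holds whenever $\varepsilon(t)\to0$.*

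*Proof.* Replace $\eta$ by a smooth map within $r/2$ of it, and $r$ by a smooth positive function below $r/2$. The code is now smooth. Put

$$W(x,s)=\eta(x)+\frac{r(x)\,s}{\sqrt{1+\|s\|^2}},\qquad s\in\mathbb R^k.\tag{7}$$

The map $(x,s)\mapsto(p(x),W(x,s))$ is an injective local diffeomorphism. Let $\mathcal D$ be its image, and put $w_0=W(\tilde q_0,0)$. Both $x$ and $s$ are smooth functions of $(q,w)\in\mathcal D$.

Any smooth choice of $u$, $\dot s$ and $\omega$ as functions of $(x,s)$ now gives a law of the form (3), with

$$\dot w=\partial_xW\,\dot q+\partial_sW\,\dot s.$$

Along an excursion, $x(t)$ is its lift. So the law follows every excursion provided $\dot s$ is bounded. We keep $s_2,\dots,s_k$ constant and write $s$ for $s_1$.

*Case 1: $\widetilde{\mathcal M}$ is diffeomorphic to $\mathbb R^d$.* This always holds for $d\le2$. By the disc theorem, there is a diffeomorphism $\Psi:\widetilde{\mathcal M}\to\mathbb R^d$ with $\Psi(x)=p(x)-q_0$ near $\tilde q_0$.

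Let $\varphi$ be a smooth function with compact support in $B(0,\delta)$ that equals 1 on $B(0,\delta/2)$. Consider the $\omega$-dependent vector field equal to $\varphi(p(x)-f(\omega))f'(\omega)$ on the sheet through $\tilde f(\omega)$ over $B(f(\omega),\delta)$, and zero elsewhere. Its flow $H_\omega$, with $H_0=\mathrm{id}$, is defined for all $\omega$. It translates the $\delta/2$-ball about $\tilde q_0$ onto the one about $\tilde f(\omega)$.

Define the path-following error and its Jacobian by

$$\Phi(x,\omega)=\Psi(H_\omega^{-1}x),\qquad J=\partial_x\Phi.$$

There is $\delta_1>0$, independent of $\omega$, such that $\|\Phi\|<\delta_1$ implies $\Phi=q-f(\omega)$. Take

$$\omega=s,\qquad\dot s=1,\qquad u=-J^{-1}(\partial_\omega\Phi+\Phi)-J^{\mathsf T}\Phi.\tag{8}$$

Then $\dot\Phi=-\Phi-JJ^{\mathsf T}\Phi+J\varepsilon$, and

$$\frac{d}{dt}\|\Phi\|^2\le-2\|\Phi\|^2-2\|J^{\mathsf T}\Phi\|^2+2\|J^{\mathsf T}\Phi\|\,\|\varepsilon\|\le-2\|\Phi\|^2+\tfrac12\|\varepsilon\|^2.$$

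For bounded $\varepsilon$, the point $x=H_\omega\Psi^{-1}(\Phi)$ stays in a compact set on bounded time intervals, so the solution is global. If $\varepsilon\to0$, then $\Phi\to0$, which gives (2). If $\varepsilon=0$, then $\|\Phi(t)\|\le e^{-t}\|\Phi(0)\|$, so every state is recoverable.

*Case 2: $d\ge3$.* The ray $\tau\mapsto(\tilde f(\tau),\tau)$, $\tau\ge0$, is properly embedded in $\widetilde{\mathcal M}\times\mathbb R$. By (F1), (F2) and a reparametrization of the last axis, there is a diffeomorphism

$$\Theta:\mathbb R^d\times\mathbb R\to\widetilde{\mathcal M}\times\mathbb R,\qquad\Theta(0,\tau)=(\tilde f(\tau),\tau)\quad(\tau\ge0).$$

Let $C(\tau)\ge1$ be a continuous nondecreasing bound on the first and second derivatives of $(p\times\mathrm{id})\circ\Theta$ on $\overline{B(0,1)}\times[0,\tau]$. Choose a smooth $\vartheta>0$ on $\mathbb R$ with $\vartheta(\tau)\le e^{-\tau}/C(\tau)$ for $\tau\ge0$, and put $\theta(\omega)=\int_\omega^\infty\vartheta$. Then $C\theta$ and $C|\theta'|$ are at most $e^{-\omega}$ for $\omega\ge0$.

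Introduce global coordinates $(\xi,\omega)$ by $(x,s)=\Theta(\theta(\omega)\xi,\omega)$, and write $(q,s)=F(\xi,\omega)$. For $\omega\ge0$ and $\theta(\omega)\|\xi\|\le1$, the mean value theorem gives

$$\|F-(f(\omega),\omega)\|+\|\partial_\omega F-(f'(\omega),1)\|\le3e^{-\omega}\|\xi\|.\tag{9}$$

Write $\partial_\omega F=(V,v)\in\mathbb R^d\times\mathbb R$, and take

$$(u,\dot s)=\mu\,(V,v),\qquad\mu=\big(1+(v-1)^2\big)^{-1/2}.$$

Then $|\dot s|\le\sqrt2$, so the law follows all excursions. With $\varepsilon=0$, the closed loop is $\dot\xi=0$, $\dot\omega=\mu\in(0,1]$. By (9), $\mu\to1$ and $q-f(\omega)\to0$ as $\omega\to\infty$, uniformly for bounded $\xi$. Hence $\omega(t)\to\infty$ locally uniformly in the initial state, and every state is recoverable. ∎

For a general free space, the law stores a polygonal route back to the path.

**Lemma 7.** *For every $\mathcal M$ and every finite $L$, there is a smooth law with $1+d\lceil4L/\varrho\rceil$ virtual coordinates that is deadlock-free up to $L$.*

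*Proof.* Put $N=\lceil4L/\varrho\rceil+1$. The virtual coordinates are $\omega$ and nodes $y_1,\dots,y_{N-1}\in\mathcal M$. Initially $\omega=0$ and all nodes are at $q_0$. Set $y_0=f(\omega)$, $y_N=q$ and $\ell_j=\mathrm{dist}_{\mathsf g}(y_{j-1},y_j)$. Let $\mathcal D$ be the set where all $\ell_j<\varrho$. On $\mathcal D$, the inverse exponential maps $\log_{y_j}y_{j\pm1}$ and the energy $E=\sum\ell_j^2$ are smooth.

Choose $E_0>0$ with $\sqrt{NE_0}<\delta/2$ and $\sqrt{E_0}\le\varrho/4$. Let $\beta(E)\in[0,1]$ be smooth, equal to 1 near 0 and equal to 0 for $E\ge E_0$. Let $\mathcal L$ be the Laplacian of the path graph on $N$ vertices, with least positive eigenvalue $\lambda$. Take

$$
\begin{aligned}
\dot\omega&=\beta,\qquad u=\beta f'(\omega)+\log_qy_{N-1},\\
\dot y_j&=\beta f'(\omega)+\mu\,(\log_{y_j}y_{j-1}+\log_{y_j}y_{j+1}),\qquad\mu=\frac4{\lambda\varrho}\sqrt{1+\|\dot q\|_{\mathsf g}^2}.
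\end{aligned}
$$

When $\beta\ne0$, the whole polygon lies where $\mathsf g$ is Euclidean, so a common translation $\beta f'$ changes no $\ell_j$. By the first variation formula, the $\mu$-term of node $y_j$ contributes at most $\mu(\ell_{j+1}-\ell_j)$ to $\dot\ell_j$ and at most $\mu(\ell_j-\ell_{j+1})$ to $\dot\ell_{j+1}$. The inequalities below hold componentwise for almost every $t$. This includes the set where $\ell_j=0$, on which $\dot\ell_j=0$ almost everywhere.

*Without disturbance,* $\dot\ell\le-\mu\mathcal L\ell-\ell_Ne_N$, where $e_N$ is the last unit vector. Hence $\max_j\ell_j$ does not increase. The nodes stay within distance $N\varrho$ of the path, so solutions are global by completeness of $\mathsf g$. Since $\mathcal L+e_Ne_N^{\mathsf T}$ is positive definite and $\mu$ is bounded below, $E$ decays at a uniform exponential rate. Thus every state in $\mathcal D$ is recoverable.

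*During an excursion* of length at most $L$, consider a time $t$ with $E(t)>E_0$, and let $t_0<t$ be the last time with $E=E_0$. On $[t_0,t]$ we have $\beta=0$, and so $\dot\ell\le-\mu\mathcal L\ell+\|\dot q\|_{\mathsf g}e_N$. The off-diagonal entries of $-\mathcal L$ are nonnegative. Therefore $\ell\le v$, where

$$\dot v=-\mu\mathcal Lv+\|\dot q\|_{\mathsf g}\,e_N,\qquad v(t_0)=\tfrac\varrho4\mathbf 1.$$

The mean of the entries of $v$ is at most $\varrho/4+L/N\le\varrho/2$. The component $v^\perp$ orthogonal to $\mathbf 1$ starts at zero and satisfies

$$\tfrac{d}{dt}\|v^\perp\|\le-\mu\lambda\|v^\perp\|+\|\dot q\|_{\mathsf g},$$

so $\|v^\perp\|\le\varrho/4$. Hence $\ell_j\le3\varrho/4$ throughout the excursion. The state stays in a compact subset of $\mathcal D$, and the law follows the excursion. ∎

### D. Classification

**Theorem 1.** *Let $\mathcal M\subset\mathbb R^d$ be connected and open, and let Assumption 1 hold. For the system (1) and the laws of Definition 1, exactly one of the following occurs.*

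1. *$\mathcal M$ is aspherical and $\pi_1(\mathcal M)$ is orderable. Then $k^*(\infty)=1$.*
2. *$\mathcal M$ is aspherical and $\pi_1(\mathcal M)$ is not orderable. Then $k^*(\infty)=2$.*
3. *$\mathcal M$ is not aspherical. Then $k^*(\infty)=\infty$, and there is $L_0>0$ such that, for all finite $L$,*
$$L/L_0<k^*(L)\le1+d\lceil4L/\varrho\rceil.$$

*All upper bounds are achieved by smooth laws. In particular, $k^*(\infty)$ does not depend on the prescribed paths within $\mathcal M$.*

*Proof.* Case 1 follows from Lemmas 4 and 6. Case 2 follows from Lemmas 5 and 6 and part 2 of Lemma 3. Case 3 follows from part 1 of Lemma 3 and Lemma 7. ∎

*Remark 3.* Case 2 does occur. An example is a tubular neighbourhood of an embedded Hantzsche–Wendt flat 3-manifold, whose fundamental group is not orderable [24].

*Remark 4.* Theorem 1 counts real coordinates, not bits. By Lemma 1, any deadlock-free law must distinguish all homotopy classes of excursions, and their number can grow exponentially with the length. A scalar code then needs correspondingly high precision. The laws above are also not subject to input bounds. Switching laws lie outside Definition 1, and the lower bounds do not apply to them.

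## IV. Results for Cross-Domain Fleets

### A. Surface Fleets and Aerial Fleets

We return to the CDUS of Section II-A. Call the surface group *regular* if one of the following holds:

- (a) $n\le1$;
- (b) $R=0$, with $n$ and $\mathcal W$ arbitrary;
- (c) $\mathcal W=\mathbb R^2$, with $n$ and $R$ arbitrary;
- (d) $\mathcal W$ is semialgebraic and $R$ is below the threshold $R_0(\mathcal W,n)>0$ obtained in the proof below.

**Theorem 2.** *Let Assumption 1 hold.*

1. *Suppose the surface group is regular. Suppose also that $m=0$, or that $m=1$ and no smoothly embedded sphere in $\mathcal A$ encloses an obstacle point. Then $k^*(\infty)=1$.*
2. *In cases (a)–(c) with $m=0$, the one-coordinate law can also be chosen to prevent collisions under every bounded piecewise continuous tracking error, and to achieve (2) whenever that error tends to zero.*
3. *Suppose that, from some configuration in $\mathcal M$ and with the other vehicles fixed, one UAV can range over an embedded sphere enclosing an obstacle point or another UAV. Then $k^*(\infty)=\infty$ and $k^*(L)=\Theta(L)$ as $L\to\infty$. This holds whenever $m\ge2$ and $\mathcal A$ is an open half-space.*

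*Proof.* Write $\mathcal M=\mathcal M_1\times\mathcal M_2$ for the surface and aerial factors. Asphericity passes to products. Free groups are orderable, and so are extensions of orderable groups by orderable groups [24]. For part 1 we may therefore treat the factors separately.

*Surface factor.* A planar domain has free fundamental group and universal cover $\mathbb R^2$. This settles (a).

For (b), forgetting the last USV is a smooth fibre bundle whose fibre is a planar domain [20]. By induction, the base has universal cover $\mathbb R^{2n-2}$ and orderable fundamental group. The bundle is trivial over that cover, so $\widetilde{\mathcal M}_1$ is diffeomorphic to $\mathbb R^{2n}$. The homotopy sequence shows that $\pi_1(\mathcal M_1)$ has a free normal subgroup with orderable quotient, so it is orderable.

For (c), the free spaces for $R$ and for $0$ meet the same rays from the origin of $\mathbb R^{2n}$, each in an open interval. Both are thus diffeomorphic to this set of rays times $\mathbb R$, and (b) applies.

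For (d), consider the semialgebraic function $\sigma(q)=\min_{i\ne j}\|q_i-q_j\|$ on the free space for $R=0$. By Hardt's theorem [25], it is a topologically trivial bundle over some interval $(0,R_0)$. For $R<R_0$, take a homeomorphism $(0,R_0)\to(R,R_0)$ that is the identity near $R_0$. It induces a homeomorphism $\{\sigma>0\}\to\{\sigma>R\}$, so asphericity and orderability follow from (b).

In cases (a)–(c) the universal cover is diffeomorphic to Euclidean space, so part 2 follows from Lemmas 4 and 6.

*Aerial factor for $m=1$.* By Alexander's theorem and the hypothesis, every embedded sphere in $\mathcal A$ bounds a ball in $\mathcal A$. The sphere theorem gives $\pi_2(\mathcal A)=0$ [26]. The universal cover is then a noncompact simply connected 3-manifold with $H_2=0$, so it is contractible.

For orderability we use the argument of Howie [27]. Let $H\ne1$ be a finitely generated subgroup of $\pi_1(\mathcal A)$. By Scott's theorem [28], the corresponding cover contains a compact connected 3-manifold $C$ whose inclusion is an isomorphism on $\pi_1$. Since $\pi_2=0$, each boundary sphere of $C$ bounds a compact contractible submanifold. That submanifold cannot contain $C$, because $H\ne1$.

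If all boundary components of $C$ were spheres, attaching these submanifolds would give a closed 3-manifold inside a connected noncompact one, which is impossible. So $\partial C$ has a component of positive genus. As $C$ is orientable, $H_1(C;\mathbb Q)\ne0$, and $H$ maps onto $\mathbb Z$. A group in which every nontrivial finitely generated subgroup maps onto $\mathbb Z$ is orderable, by the Burns–Hale theorem [24]. Part 1 now follows from Theorem 1.

*Part 3.* The unit vector from the enclosed point or UAV to the moving UAV defines a continuous map $\mathcal M\to S^2$. It has degree $\pm1$ on the given sphere, so $\pi_2(\mathcal M)\ne0$, and Theorem 1 applies. In a half-space, dilating the aerial configuration about a boundary point makes room for one UAV to range over a sphere around another. ∎

Thus a single UAV needs only one scalar among obstacles such as towers, bridges and cables, as long as none can be enclosed by a sphere in free air. One untethered balloon makes every finite number insufficient.

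*Example.* For two USVs in open water, let $\theta(x)\in\mathbb R$ be the unwrapped bearing of $q_1-q_2$. Then $(\eta,r)=(\theta,\pi)$ is a sheet code, and (7) becomes

$$w=\theta+\frac{\pi\omega}{\sqrt{1+\omega^2}}.$$

The law recovers $\theta$ as the unique lift of the measured bearing within $\pi$ of $w$, and then recovers $\omega$ from $w-\theta$. One scalar carries both the winding and the progress along the path.

### B. Interaction of Bounded Range

The laws of Section III use the positions of distant vehicles. Some long-range information is unavoidable.

**Proposition 1.** *Consider two USVs in open water, and let $D>R$. Suppose $w=(w_1,w_2)\in\mathbb R^{k_1}\times\mathbb R^{k_2}$, and that $\dot w_i=a_i(q_i,w_i,\dot q_i)$, with $a_i$ locally Lipschitz, whenever $\|q_1-q_2\|>D$. Then the law is not deadlock-free.*

*Proof.* Suppose it is. A fixed initial maneuver brings the USVs to rest at $q_1=(0,0)$ and $q_2=(5D,0)$. Divide the rest of $[0,1]$ into $k_1+1$ slots.

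Let $\xi$ lie on the boundary of the cube $[-1,1]^{k_1+1}$. In slot $l$, move USV 1 straight to $(3D\xi_l,0)$, let it wait, and bring it back, while USV 2 stays still. The final value of $w_1$ is continuous in $\xi$. By the Borsuk–Ulam theorem, it is the same for some pair $\pm\xi$. We may assume that $\xi_l=1$ for some $l$.

Modify both excursions in the same way: while USV 1 waits in slot $l$, move USV 2 once around the circle with centre $(3D,0)$ and radius $2D$. After the initial maneuver, the USVs remain at least $2D$ apart. Hence $w_1$ is unaffected by the modification, and $w_2$ evolves identically in both excursions. The two final states coincide.

However, the winding of $q_2-q_1$ differs by one turn between the two excursions. This contradicts Lemma 1. ∎

## V. Conclusion

For velocity-controlled fleets with centralized, locally Lipschitz guidance, the topology of the free space determines how many virtual coordinates deadlock-free navigation needs. One suffices exactly when the space is aspherical with orderable fundamental group, and two suffice for every other aspherical space. Otherwise the number grows linearly with the length of the excursions to be survived. Surface fleets in open water belong to the first class, while two UAVs in open sky already belong to the last.

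It remains open whether the planar result can be achieved with local sensing and a single long-range scalar channel per vehicle, and how it changes under input saturation.
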